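# Oracle Properties of Sparse Group Selection in Laplace Mixture Regression with Merging Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Ye (2020) stated an oracle property for sparse group selection in Laplace mixture regression, with fixed dimension, fixed parameters and a known number of components. We prove an oracle property when the number of components is unknown but bounded, the dimension $p$ may exceed $n$, and the distance $\Delta$ between regression vectors may tend to zero. We assume a sub-Gaussian design with a small-ball property, bounded parameters and mixing proportions bounded below. The estimator globally maximizes the log-likelihood with a two-level counting penalty.

Suppose that the components share an unknown scale, that there are $s$ non-zero coefficients, and that these exceed a logarithmic multiple of $(n\Delta)^{-1/2}$. If $n\Delta^3\gg(1+s)\log p+\{(1+s)\log n\}^3$, the estimator recovers the number of components and the support, and the coefficients of each component are asymptotically normal with the oracle variance. The exponent 3 cannot be lowered, and the signal conditions are minimax optimal up to a $\log n$ term. For unequal scales we prove the same conclusions with exponent 14, and we keep exponent 3 for selection when $s$ is bounded.

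## Keywords

Robust Mixture Regression, Laplace Distribution, Sparse Group Selection, Oracle Property, Minimax Lower Bound

## 1. Introduction

Mixture regression, which goes back to [1], describes a population whose unobserved subpopulations follow different regressions. Song *et al.* [2] made the fit robust by using Laplace errors, and Khalili and Chen [3] developed penalized variable selection for mixtures. Wang and Ye [4] combined Laplace errors with the adaptive sparse group Lasso. Their main result, Theorem 2 of [4], asserts sparsity and asymptotic normality of a $\sqrt n$-consistent local maximizer when the model is fixed and the number of components is known. Its proof identifies the limit of the normalized negative Hessian with the Fisher information. This step is unavailable for Laplace errors: with one component, the Hessian in the regression coefficients is zero almost everywhere.

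Two lines of work are related. The first concerns large dimension and group structure. Penalized mixture regression with many covariates was studied in [5] [6] [7], and a sparse group method for exponential families was proposed in [8]. For a single regression, [9] found the optimal sparse group rate and [10] found necessary and sufficient signal conditions at both levels.

The second line concerns unknown order and close components. Nguyen and Nguyen [11] selected the order of a fixed Laplace mixture consistently. Khalili *et al.* [12] proved selection consistency, with the rate $(\log n/n)^{1/4}$, for overspecified mixture regressions with fixed dimension and twice differentiable, strongly identifiable kernels. For smooth kernels, the known rates for close components deteriorate as their number grows [13] [14]. For nonparametric Laplace mixtures, inverse bounds are given in [15] [16].

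These results do not give an oracle property for Laplace components that approach each other, in which case the Fisher information degenerates. We establish one, under the design and boundedness conditions of Sections 2 and 3 and with a counting penalty in place of the penalty of [4]. With equal scales, the required separation is $n^{-1/3}$ up to sparsity and logarithmic factors, for any bounded number of components. Each coefficient is then estimated at the rate $(n\Delta)^{-1/2}$. With unequal scales, selection under bounded sparsity needs the same power of $n$, while our proof of normality needs $n^{-1/14}$. The underlying reason is that each Laplace component leaves a kink in the density, which components located elsewhere cannot cancel.

Section 2 defines the model and the estimator. Section 3 proves convergence rates (Theorem 1) and the oracle property (Theorem 2, the main result). Section 4 gives lower bounds, and Section 5 concludes.

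## 2. Model Overview

### 2.1. Mixture Regression with Laplace Errors

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$. Put $\bar x=(1,x^T)^T$, $\theta_j=(\alpha_j,\beta_j^T)^T$ and $\phi(z;\nu)=(\nu/2)\exp(-\nu|z|)$. The model is

$$f(y\mid x,\Psi)=\sum_{j=1}^g\pi_j\,\phi(y-\bar x^T\theta_j;\nu_j),\tag{1}$$

where $\nu_j=\sqrt2/\sigma_j$ in the notation of [4]. The log-likelihood is $L_n(\Psi)$, and the support is $S(\Psi)=\{(j,t):\beta_{jt}\ne0\}$.

Fix $G\ge2$, $0<\pi_*\le1/(2G)$, $B\ge3$ and $0<\nu_*<\nu^*$. The *free-scale model* consists of all $\Psi$ with

$$g\le G,\quad \pi_j\ge\pi_*,\quad \|\theta_j\|\le B,\quad \nu_*\le\nu_j\le\nu^*,\quad |S(\Psi)|\le n .$$

The *equal-scale model* also requires $\nu_1=\dots=\nu_g$. We write $\Omega$ for either model. The true parameter $\Psi_0\in\Omega$ has $g_0$ components, density $f_0$ and support $S_0$ of size $s$. All of these, as well as the design and the groups, may depend on $n$.

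### 2.2. A Two-Level Penalty for Variable Selection

The covariates form $K$ known disjoint groups, the largest of size $b$. The part of $\beta_j$ in group $k$ is $\beta_j^{[k]}$. For a set $T$ of pairs $(j,t)$, let $N(T)$ count the pairs $(j,k)$ such that $(j,t)\in T$ for some $t$ in group $k$. Define

$$\Lambda(T)=(1+|T|)\log(nb)+N(T)\log K,\tag{2}$$

$$F_n(\Psi)=L_n(\Psi)-\lambda\,g\,\Lambda(S(\Psi)).\tag{3}$$

This is a two-level version of the extended BIC [17]. The two counts are what the adaptively weighted norms of [4] become when the weights are evaluated at $\Psi$ itself. The factor $g$ serves to select the order.

Let $\hat\Psi\in\Omega$ be any estimator with

$$F_n(\hat\Psi)\ge\max_{\Omega}F_n-\varepsilon_n,\qquad 0\le\varepsilon_n\le1,\quad\varepsilon_n\to0.\tag{4}$$

The maximum exists by compactness and upper semicontinuity. We write $\hat g$ and $\hat S$ for the order and support of $\hat\Psi$. Statements about its components hold after relabelling.

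## 3. Asymptotic Properties

Let $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ be the sub-Gaussian and sub-exponential norms. We use the following conditions.

**A1.** There are constants $\xi_1$ and $0<\xi_0\le1$ such that $\|\bar x^Tv\|_{\psi_2}\le\xi_1$ and $P(|\bar x^Tv|\le\xi_0)\le1/(4G)$ for every unit vector $v$.

**A2.** $\|\theta_{0j}-\theta_{0l}\|\ge\Delta$ for $j\ne l$, where $\Delta=\Delta_n\in(0,1]$.

**A3.** $n\Delta\beta_{0jt}^2\ge M\log(nb)$ whenever $\beta_{0jt}\ne0$, and $n\Delta\|\beta_{0j}^{[k]}\|^2\ge M\log K$ whenever $\beta_{0j}^{[k]}\ne0$.

**A4.** $\pi_{0j}\ge\pi_*+\eta$, $\|\theta_{0j}\|\le B-\eta$ and $\nu_*+\eta\le\nu_{0j}\le\nu^*-\eta$, for a constant $0<\eta\le\min\{1/4,(\nu^*-\nu_*)/2\}$.

Centered Gaussian covariates whose covariance eigenvalues are bounded above and below satisfy A1. Nothing is assumed about the Fisher information.

Positive constants $c,C,C_1,C_2$ depend only on $G,\pi_*,B,\nu_*,\nu^*,\xi_0,\xi_1,\eta$, and $c,C$ may change from line to line. We may assume that $n$ exceeds such a constant. Put

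$$\Lambda_0=\Lambda(S_0),\qquad\Gamma=(1+s)\log n,$$

$$\Lambda^+(T)=\Lambda(T\cup S_0)-\Lambda_0,\qquad\Lambda^-(T)=\Lambda(T\cup S_0)-\Lambda(T).$$

Thus $\Lambda^+$ measures false inclusions and $\Lambda^-$ measures omissions. Their sum is at least $\log n$ unless $T=S_0$. Averaging the two parts of A3 gives

$$n\Delta\sum_{(j,t)\in S_0\setminus T}\beta_{0jt}^2\ge\tfrac12M\Lambda^-(T).\tag{5}$$

Fix $S\in\{\emptyset,S_0\}$. At most $(GK)^q(2nb)^m$ sets $T\supset S$ with $|T|\le2n$ have $|T\setminus S|=m$ and $N(T)-N(S)=q$. Since $q\le m$,

$$\sum_{T\supsetneq S,\ |T|\le2n}\exp[-3\{\Lambda(T)-\Lambda(S)\}]\le C/n^2.\tag{6}$$

### 3.1. Convergence Rates and Selection

Let $d(\Psi,\Psi_0)$ be the Hausdorff distance between the sets $\{\theta_l\}$ and $\{\theta_{0j}\}$. If A2 holds and $d(\Psi,\Psi_0)<\Delta/4$, the cells $\mathcal C_j=\{l:\|\theta_l-\theta_{0j}\|<\Delta/4\}$ are non-empty and partition the components of $\Psi$. Cells of this kind are also used in [12]. Two vectors share a cell exactly when their distance is below $\Delta/2$, so the cells can be found without knowing $\Psi_0$. Their centers are

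$$\bar\theta_j=\sum_{l\in\mathcal C_j}\pi_l\nu_l^2\theta_l\Big/\sum_{l\in\mathcal C_j}\pi_l\nu_l^2 .$$

**Theorem 1.** *Assume A1, in either model. There is a constant $C$ such that, for $\lambda\ge C$, the following hold with probability at least $1-C/n$.*

1) *$d(\hat\Psi,\Psi_0)\le C(\lambda\Lambda_0/n)^{1/3}$.*

2) *If A2 holds and $n\Delta^3\ge C\lambda\Lambda_0$, then $d(\hat\Psi,\Psi_0)<\Delta/4$, and the centers of $\hat\Psi$ satisfy $\|\bar\theta_j-\theta_{0j}\|\le C\{\lambda\Lambda_0/(n\Delta)\}^{1/2}$.*

3) *If in addition A3 holds with $M\ge C\lambda$, then $\hat g=g_0$. If also $\lambda\ge C(1+s)$, then $\hat S=S_0$.*

For bounded $s$, exact selection therefore needs only A1–A3 and $n\Delta^3\gtrsim\log(np)$, even with free scales.

The proof uses two lemmas. Let

$$H^2=H^2(\Psi)=E\int\Big(\sqrt{f(y\mid x,\Psi)}-\sqrt{f_0(y\mid x)}\Big)^2dy.$$

Put $(D_1,D_2)=(\Delta^{-3/2},1)$ for equal scales and $D_1=D_2=\Delta^{-7/2}$ for free scales.

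The first lemma rests on the classical differential equation for the Laplace density, which is also exploited in [16], and on a Markov-type inequality for exponential sums (see [18] for such inequalities). It does not use the restriction $|S(\Psi)|\le n$.

**Lemma 1.** *Under A1, every $\Psi\in\Omega$ satisfies $d(\Psi,\Psi_0)^3\le CH^2$. If A2 holds and $H^2\le c\Delta^3$, then $d(\Psi,\Psi_0)<\Delta/4$ and $\|\bar\theta_j-\theta_{0j}\|\le C\Delta^{-1/2}H$. If also $g=g_0$, then $\|\pi-\pi_0\|\le CD_1H$ and $\|\nu-\nu_0\|\le CD_2H$.*

**Proof.** Write $d=d(\Psi,\Psi_0)$. For fixed $x$,

$$h(y)=f(y\mid x,\Psi)-f_0(y\mid x)=\sum_l\epsilon_l\pi_l\phi(y-\mu_l;\nu_l).$$

Here $l$ runs over the components of both mixtures, with $\epsilon_l=1$ for $\Psi$ and $\epsilon_l=-1$ for $\Psi_0$. We call the points $\mu_l=\bar x^T\theta_l$ knots.

*Step 1: three tools.* On a knot-free interval $J$ with $|J|\le1$,

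$$\sup_J|h^{(k)}|\le C|J|^{-k-1/2}\|h\|_{L^2(\mathbb R)},\qquad0\le k\le3.\tag{7}$$

To see this, rescale $J$ to $[0,1]$. The rescaled function solves $\prod_{i=1}^{2G}(d/dy-r_i)h=0$ with real $|r_i|\le\nu^*$. The roots and the initial data of unit length range over a compact set. On this set the $C^3[0,1]$ and $L^2[0,1]$ norms of the solution are continuous, and the latter is positive. Their ratio is therefore bounded, which gives (7).

Away from zero, $\phi''=\nu^2\phi$. At zero, $\phi'$ and $\phi'''$ jump by $-\nu^2$ and $-\nu^4$. Hence, if $y_1<\mu<y_2$ and $y_1,y_2$ are not knots,

$$\big[h^{(k)}\big]_{y_1}^{y_2}=-\sum_{y_1<\mu_l<y_2}\epsilon_l\pi_l\nu_l^{k+1}+O(y_2-y_1),\qquad k=1,3,\tag{8}$$

$$\big[(y-\mu)h'-h\big]_{y_1}^{y_2}=-\sum_{y_1<\mu_l<y_2}\epsilon_l\pi_l\nu_l^2(\mu_l-\mu)+O\big((y_2-y_1)^2\big).\tag{9}$$

The densities are bounded, so $E\|h\|_{L^2}^2\le CH^2$. Given at most $G$ vectors $v_i$ and at most $G$ vectors $v_i'$, there is thus a point $x$ with

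$$\|h\|_{L^2}\le CH,\qquad|\bar x^Tv_i|\ge\xi_0\|v_i\|,\qquad|\bar x^Tv_i'|\le C_2\|v_i'\|\quad\text{for all }i.\tag{10}$$

Indeed, by Markov's inequality and A1, each of the three requirements fails with probability at most $1/4$.

*Step 2: the first bound.* Let $d>0$. Some vector $\theta$ of one mixture is at distance at least $d$ from all vectors of the other. By (10), choose $x$ so that all knots of the other mixture are at least $\xi_0d$ from $\mu=\bar x^T\theta$.

Put $\omega=cd$ with $c\le\xi_0$ small. Each of $(\mu-\omega,\mu)$ and $(\mu,\mu+\omega)$ contains a knot-free interval of length $\omega/(2G+1)$. Take $y_1$ and $y_2$ in these intervals. All terms of the sum in (8) then have the same sign, so (7) gives

$$\pi_*\nu_*^2-C\omega\le|h'(y_2)-h'(y_1)|\le C\omega^{-3/2}H.$$

Since $d\le2B$, the left side is at least $\pi_*\nu_*^2/2$ for small $c$. Thus $d^3\le CH^2$.

*Step 3: the centers.* If $H^2\le c\Delta^3$ with $c$ small, then $d<\Delta/4$ and $C_2d<\xi_0\Delta/4$. Fix $j$. Apply (10), taking for the $v_i$ the vectors $\bar\theta_j-\theta_{0j}$ and $\theta_{0l}-\theta_{0j}$, $l\ne j$. For the $v_i'$ take the differences between the vectors of $\Psi$ and their nearest true vectors.

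Let $\mu=\bar x^T\theta_{0j}$ and $C_2d<\omega\le\xi_0\Delta/4$. The knots in $(\mu-\omega,\mu+\omega)$ are $\mu$ and those of $\mathcal C_j$. The adjoining intervals of length $\xi_0\Delta/2$ are knot-free, so

$$|h^{(k)}(\mu\pm\omega)|\le C\Delta^{-k-1/2}H.$$

Use (9) with endpoints $\mu\pm\omega$ and let $\omega\downarrow C_2d$. Since $d^2\le CH^{4/3}\le CH$, we obtain

$$\pi_*\nu_*^2\xi_0\|\bar\theta_j-\theta_{0j}\|\le C\Delta^{-1/2}H+Cd^2\le C\Delta^{-1/2}H.$$

*Step 4: proportions and scales.* If $g=g_0$, the cells are singletons, so $d\le C\Delta^{-1/2}H$. Formula (8), with the same endpoints, gives

$$|\pi_j\nu_j^2-\pi_{0j}\nu_{0j}^2|\le C\Delta^{-3/2}H,\qquad|\pi_j\nu_j^4-\pi_{0j}\nu_{0j}^4|\le C\Delta^{-7/2}H.$$

The map $(\pi,\nu)\mapsto(\pi\nu^2,\pi\nu^4)$ has a Lipschitz inverse on our parameter range. This settles the free-scale case.

For equal scales, let $y^*$ be the largest knot. For $z>0$,

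$$h(y^*+z)=q\exp(-\nu z)-q_0\exp(-\nu_0z),\qquad\max(q,q_0)\ge\pi_*\nu_*/2.$$

As $z\downarrow0$, $h'+\nu h$ tends to $(\nu_0-\nu)q_0$ and $h'+\nu_0h$ tends to $(\nu_0-\nu)q$. By (7) on $(y^*,y^*+1)$, we get $|\nu-\nu_0|\le CH$. The bound on $\pi_j\nu^2$ now gives the bound on $\pi_j$. ∎

The second lemma follows the square-root likelihood argument of [19].

**Lemma 2.** *Under A1, with probability at least $1-C/n$, every $\Psi\in\Omega$ satisfies*

$$L_n(\Psi)-L_n(\Psi_0)+1\le-\tfrac n2H^2(\Psi)+C_1\min\{\Lambda(S(\Psi)),\ \Gamma+\Lambda^+(S(\Psi))\}.$$

**Proof.** Fix $g$, $S\in\{\emptyset,S_0\}$ and $T\supseteq S$ with $|T|\le2n$. The $g$-component members of $\Omega$ supported in $T$ have an $n^{-2}$-net of size at most $(Cn^2)^{|T|+3G}$.

If $\Psi$ is within $n^{-2}$ of a net point $\Psi'$, their log-densities differ by at most

$$W=Cn^{-2}\Big(1+|y|+\sum_t|x_t|\Big),$$

where the sum is over the covariates occurring in $T$. Under every member of $\Omega$, $\|W\|_{\psi_1}\le C/n$. Squared Hellinger distance is at most Kullback–Leibler divergence, so $H^2(\Psi)\le2H^2(\Psi')+C/n$. By the Cauchy–Schwarz inequality,

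$$E\Big[\sqrt{f_{\Psi'}/f_0}\,\exp(W/2)\Big]\le1-\tfrac12H^2(\Psi')+\|\exp(W/2)-1\|_2\le\exp\{-\tfrac12H^2(\Psi')+C/n\}.$$

Apply Markov's inequality to the product over the sample. Except with probability $\exp(-\zeta)$, all such $\Psi$ satisfy

$$L_n(\Psi)-L_n(\Psi_0)\le-\tfrac n2H^2(\Psi)+C+2\zeta.$$

Take $\zeta=C\{(1+|S|)\log n+\Lambda(T)-\Lambda(S)\}$ with $C$ large. Sum over net points, $g$ and $T$, using (6). With $T=S\cup S(\Psi)$, the two choices of $S$ give the two bounds. ∎

**Proof of Theorem 1.** Let $\lambda\ge2C_1$ and $H=H(\hat\Psi)$. By (4) and Lemma 2,

$$\tfrac n2H^2+\lambda(\hat g-\tfrac12)\Lambda(\hat S)\le\lambda g_0\Lambda_0.\tag{11}$$

Hence $nH^2\le2G\lambda\Lambda_0$ and $\Lambda(\hat S)\le2G\Lambda_0$. Lemma 1 gives 1) and 2), and $\hat g\ge g_0$ in case 2).

For 3), suppose that $\hat g>g_0$. Then (11) gives $\Lambda(\hat S)\le\{1-1/(2G+1)\}\Lambda_0$. Let $\bar S$ be the support of the centers. Merging components increases neither count in (2), so $\Lambda(\bar S)\le\Lambda(\hat S)$. Therefore $\Lambda^-(\bar S)\ge\Lambda_0/(2G+1)$. By (5) and 2),

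$$\frac{M\Lambda_0}{2(2G+1)}\le n\Delta\sum_j\|\bar\theta_j-\theta_{0j}\|^2\le C\lambda\Lambda_0.$$

This is impossible when $M/\lambda$ is large, so $\hat g=g_0$.

Write $\Lambda^\pm=\Lambda^\pm(\hat S)$, so that $\Lambda(\hat S)-\Lambda_0=\Lambda^+-\Lambda^-$. The second bound of Lemma 2 gives

$$\tfrac n2H^2+\lambda g_0(\Lambda^+-\Lambda^-)\le C_1(\Gamma+\Lambda^+).$$

Lemma 1 and (5) give $nH^2\ge cM\Lambda^-$. For large $M/\lambda$ it follows that $\lambda(\Lambda^++\Lambda^-)\le2C_1\Gamma$. If $\lambda>2C_1(1+s)$, then $\Lambda^++\Lambda^-<\log n$, and so $\hat S=S_0$. ∎

### 3.2. The Oracle Property

Let $\Psi_1$ collect the free parameters when $g_0$ and $S_0$ are known: $\pi_1,\dots,\pi_{g_0-1}$, the intercepts, the coefficients in $S_0$, and the $\nu_j$ (a single value for equal scales). Its true value is $\Psi_{01}$. Let $I_1$ be the Fisher information, defined as the covariance matrix of the score at $\Psi_{01}$.

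**Theorem 2.** *Assume A1–A4. Put $\gamma=3$ in the equal-scale model and $\gamma=14$ in the free-scale model, and suppose that*

$$\frac{\Lambda_0+\{(1+s)\log n\}^3}{n\Delta^\gamma}\to0.\tag{12}$$

*There is a constant $C$ such that, for fixed $\lambda\ge C$ and $M\ge C\lambda$, the following hold.*

1) *Order and sparsity: $P(\hat g=g_0,\ \hat S=S_0)\to1$.*

2) *Asymptotic normality: $I_1$ is invertible. For any non-random vectors $v=v_n\ne0$ that involve only the coordinates of one $\theta_j$, we have $v^TI_1^{-1}v\le C\|v\|^2/\Delta$ and*

$$\frac{\sqrt n\,v^T(\hat\Psi_1-\Psi_{01})}{(v^TI_1^{-1}v)^{1/2}}\to^dN(0,1).\tag{13}$$

*If also $n\Delta^4\to\infty$, which is automatic for free scales, then (13) holds for all non-random $v\ne0$.*

For a fixed model satisfying A1, A2 and A4, both A3 and (12) are automatic for large $n$. We then obtain $\sqrt n(\hat\Psi_1-\Psi_{01})\to^dN(0,I_1^{-1})$ for the global maximizer, with unknown order and no penalty bias.

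As is usual for non-smooth M-estimation [20], the proof controls increments of the score. We use coordinates in which products of errors in $\pi_j$ and $\theta_j$ are absorbed into the linear term.

Let $V$ be the space of $u=(a,w,\tau)$, where $a,\tau\in\mathbb R^{g_0}$, $\sum_ja_j=0$, and $w=(w_1,\dots,w_{g_0})$ with $w_j\in\mathbb R^{p+1}$. For equal scales the $\tau_j$ are equal. Define $\Psi_u$, with density $f_u$, by

$$\pi_j=\pi_{0j}+a_j,\qquad\theta_j=\theta_{0j}+w_j/\pi_j,\qquad\nu_j=\nu_{0j}+\tau_j.$$

Put

$$|u|=\|a\|/D_1+\Delta^{1/2}\|w\|+\|\tau\|/D_2,\qquad D=D_1D_2=\Delta^{-\gamma/2},\qquad D_3=\max(D_2,\Delta^{-1/2}).$$

In both models,

$$\max(\Delta^{-3/2},D_3)\le D_1\le D,\qquad D_3^2\le D,\qquad D_1^{2/3}D_3\le D,\qquad\|u\|\le D_1|u|.\tag{14}$$

By A4, if $D|u|\le c$, then $\Psi_u$ meets all constraints of $\Omega$, except possibly the one on support size.

Let $z_j=y-\bar x^T\theta_{0j}$ and $\delta_j=\bar x^Tw_j/\pi_j$. Along a segment with direction $e=(a',w',\tau')$, the density $f_u$ is absolutely continuous, with derivative

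$$\dot f_u[e]=\sum_j\big\{a_j'(\phi+\delta_j\phi')-\bar x^Tw_j'\,\phi'+\tau_j'\pi_j\partial_\nu\phi\big\}.\tag{15}$$

The $j$th term is evaluated at $(z_j-\delta_j;\nu_j)$. Note that $\int\dot f_u[e]\,dy=0$. Define

$$\ell_e^u=\dot f_u[e]/f_u,\qquad\ell_e=\ell_e^0,\qquad\langle e,u\rangle_I=E\,\ell_e\ell_u.$$

Expectations and the norms $\|\cdot\|_k$ are taken under $\Psi_0$.

**Lemma 3.** *Assume A1, A2 and A4.*

1) *$|e|\le C\|e\|_I$ for all $e\in V$. If $D|u|\le c$, then $\|u\|_I\le C\{H(\Psi_u)+|u|\}$.*

2) *If $\|e\|_I=1$ and $D\|u\|_I\le\kappa\le c$, then $|\ell_e^u|\le CD_1+W$ with $\|W\|_{\psi_1}\le CD_3$, and*

$$\|\ell_e^u-\ell_e\|_2\le C\sqrt\kappa,\qquad|E\ell_e^u+\langle e,u\rangle_I|\le C\sqrt\kappa\,\|u\|_I.$$

**Proof.** Let $D|u|\le c$. Put $\chi_j=1\{|z_j|\le|\delta_j|\}$ and

$$Y_j=C(1+|z_j|+|\delta_j|)^2\exp(C|\delta_j|+C|\tau_jz_j|).$$

For small $c$, $\|Y_j\|_8\le C$. We have $\phi'=-\nu\,\mathrm{sgn}(z)\phi$ and $\partial_\nu\phi=(1/\nu-|z|)\phi$. The sign can change between $z_j$ and $z_j-\delta_j$ only if $\chi_j=1$. Hence $\phi+\delta_j\phi'$, $\phi'$ and $\pi_j\partial_\nu\phi$ differ from their values at $u=0$ by at most $Y_j\phi(z_j;\nu_{0j})$ times, respectively,

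$$|\tau_j|+\delta_j^2+|\delta_j|\chi_j,\qquad|\tau_j|+|\delta_j|+\chi_j,\qquad|a_j|+|\tau_j|+|\delta_j|.$$

For the first bound, use $\phi(z-\delta)+\delta\phi'(z-\delta)-\phi(z)=\int_0^\delta\{\phi'(z-\delta)-\phi'(z-r)\}dr$.

Now $\phi(z_j;\nu_{0j})\le f_0/\pi_*$ and $P(\chi_j=1\mid x)\le\nu^*|\delta_j|$. Also $Y_j\le C\exp(C|\delta_j|)$ when $\chi_j=1$. By A1, Hölder's inequality and (14),

$$\begin{aligned}\Big\|\frac{\dot f_u[e]-\dot f_0[e]}{f_0}\Big\|_2&\le C\big\{\|a'\|(\|\tau\|+\|w\|^{3/2})+\|w'\|(\|\tau\|+\|w\|^{1/2})+\|\tau'\|\|u\|\big\}\\&\le C|e|\sqrt{D|u|}.\end{aligned}\tag{16}$$

Integration from $0$ to $u$ yields

$$\|f_u/f_0-1-\ell_u\|_2\le C|u|\sqrt{D|u|}.\tag{17}$$

Comparing the mixtures term by term gives $|\log(f_u/f_0)|\le C\|a\|+C\sum_j\{|\delta_j|+|\tau_j|(1+|z_j|)\}$. Consequently,

$$|f_u/f_0-1|\le C\|a\|+U,\qquad\|U\|_4\le C(\|w\|+\|\tau\|)\le CD_3|u|.\tag{18}$$

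Let $q=\sqrt{f_u/f_0}-1$, so that $\|q\|_2=H(\Psi_u)$ and $f_u/f_0-1=2q+q^2$. Since $|q|\le|f_u/f_0-1|$, (18) implies $q^2\le C\|a\||q|+U^2$. Together with (14) and (17), this gives

$$\big|\,\|u\|_I-2H(\Psi_u)\big|\le C\sqrt{D|u|}\,\{H(\Psi_u)+|u|\}.$$

The second claim of 1) follows. Moreover, $H(\Psi_{re})/r\to\|e\|_I/2$ as $r\downarrow0$. Lemma 1 gives $r|e|\le CH(\Psi_{re})$ for small $r$, which proves the first claim.

For 2), formula (15) shows that

$$|\ell_e^u|\le C\sum_j\big\{|a_j'|(1+|\delta_j|)+|\bar x^Tw_j'|+|\tau_j'|(1+|z_j|+|\delta_j|)\big\}.\tag{19}$$

By 1), $\|a'\|\le CD_1$ and $\|a'\|\|w\|+\|w'\|+\|\tau'\|\le CD_3$. This gives the stated envelope, and also $\|\ell_e^u\|_8\le CD_1$.

Put $m=\|\ell_e^u\|_2$. Interpolation gives $\|\ell_e^u\|_4\le Cm^{1/3}D_1^{2/3}$. Apply (14), (16) and (18) to the identity

$$\ell_e^u-\ell_e=(\dot f_u[e]-\dot f_0[e])/f_0-\ell_e^u(f_u/f_0-1).$$

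We obtain $\|\ell_e^u-\ell_e\|_2\le C\sqrt\kappa+C\kappa(1+m)$. As $\|\ell_e\|_2=1$, this forces $m\le2$ for small $\kappa$, and the first bound follows.

Finally, $\int\dot f_u[e]\,dy=0$ implies $E\ell_e^u=-E\ell_e^u(f_u/f_0-1)$. Thus

$$E\ell_e^u+\langle e,u\rangle_I=-E\ell_e^u(f_u/f_0-1-\ell_u)-E(\ell_e^u-\ell_e)\ell_u.$$

The second bound follows from (17) and the Cauchy–Schwarz inequality. ∎

We use Bernstein's inequality [21, Theorem 2.10]. If $X_i$ are independent copies of $X$, and $E|X|^k\le\frac12k!\,\varsigma^2L^{k-2}$ for all $k\ge2$, then $|\sum_{i\le n}(X_i-EX)|\le\varsigma\sqrt{2n\zeta}+L\zeta$ except with probability $2\exp(-\zeta)$.

In particular, suppose that $|X|\le L+W$ with $W\ge0$ and $\|W\|_{\psi_1}\le m\le L$. Splitting according to whether $W\le L$ gives

$$E|X|^k\le(2L)^{k-2}EX^2+2^kL^{-2}EW^{k+2}\le Ck!\,(CL)^{k-2}(\|X\|_2+m^2/L)^2.\tag{20}$$

Hence, except with probability $2\exp(-\zeta)$,

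$$\Big|\sum_{i\le n}(X_i-EX)\Big|\le C\big\{(\|X\|_2+m^2/L)\sqrt{n\zeta}+L\zeta\big\}.\tag{21}$$

For $T\supseteq S_0$, let $V_T\subseteq V$ consist of those $u$ whose $w$ vanishes outside $T$ and the intercepts. Put

$$Z(u)=\sum_{i\le n}\ell_u(x_i,y_i),\qquad Q(u)=Z(u)-\tfrac n2\|u\|_I^2,\qquad\mathcal R(u)=L_n(\Psi_u)-L_n(\Psi_0)-Q(u).$$

Define $u_T\in V_T$ by $Z(u)=n\langle u_T,u\rangle_I$ for all $u\in V_T$. Write $\tilde u=u_{S_0}$, with $w$-part $\tilde w$.

**Lemma 4.** *Assume A1, A2, A4 and (12). With probability tending to one,*

$$n\|\tilde u\|_I^2\le C\Gamma,\qquad n\Delta\max_{(j,t)\in S_0}\tilde w_{jt}^2\le C\log n,$$

*and the following holds for all $T\supseteq S_0$ and all integers $R$ with $\Gamma+\Lambda^+(T)\le R\le cn/D^2$. We have $n\|u_T-\tilde u\|_I^2\le C\Lambda^+(T)$ and, with $\kappa=D\sqrt{R/n}$,*

$$|\mathcal R(u)-\mathcal R(u')|\le C\sqrt{\kappa Rn}\,\|u-u'\|_I+1/n\tag{22}$$

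*for all $u,u'$ in $\mathcal B=\{u\in V_T:n\|u\|_I^2\le R\}$.*

**Proof.** Fix $e$ with $\|e\|_I=1$, and let $\zeta\le Cn/D^2$. By Lemma 3 and (21) with $L=CD$, we have $|Z(e)|\le C\sqrt{n\zeta}$ except with probability $2\exp(-\zeta)$.

The number $n\|\tilde u\|_I$ is the norm of $Z$ on $V_{S_0}$, a space of dimension at most $s+3G$. The number $n\|u_T-\tilde u\|_I$ is its norm on the orthogonal complement of $V_{S_0}$ in $V_T$, which has dimension $|T\setminus S_0|$. In dimension $k$ the unit sphere has a $1/2$-net of size at most $5^k$. Taking $\zeta=C\Gamma$ and $\zeta=C\Lambda^+(T)$, and using (6), proves both norm bounds.

By Lemma 3, the functional $u\mapsto w_{jt}$ has norm at most $C\Delta^{-1/2}$. So $\tilde w_{jt}=Z(e)/n$ for a non-random $e$ with $\|e\|_I\le C\Delta^{-1/2}$. Taking $\zeta=3\log n$ gives the coordinate bound.

For (22), first fix $T$, $R$ and distinct $u,u'\in\mathcal B$. Set

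$$e=\frac{u-u'}{\|u-u'\|_I},\qquad u_r=u'+r(u-u'),\qquad X=\int_0^1(\ell_e^{u_r}-\ell_e)\,dr.$$

Then

$$\frac{\mathcal R(u)-\mathcal R(u')}{\|u-u'\|_I}=\sum_{i\le n}(X_i-EX)+n\int_0^1\big\{E\ell_e^{u_r}+\langle e,u_r\rangle_I\big\}dr.$$

By Lemma 3, the last term is at most $C\sqrt{\kappa Rn}$ in absolute value, and $\|X\|_2\le C\sqrt\kappa$. Apply (21) with $m=CD_3$, $L=CD/\sqrt\kappa$ and $\zeta=CR$. Since $D_3^2\le D$ and $DR=\kappa\sqrt{Rn}$, the sum is also at most $C\sqrt{\kappa Rn}$ in absolute value.

Because $(1+|T|)\log n\le R$, an $n^{-5}$-net of $\mathcal B$ in $\|\cdot\|_I$ has at most $\exp(CR)$ pairs of points. With a large constant in $\zeta$, (6) allows a union bound over these pairs, $R$ and $T$.

It remains to pass from the nets to $\mathcal B$. If an admissible $T$ is non-empty, then $\log p\le\Lambda(T)\le2n$. So, with probability tending to one, all $|y_i|$ and all covariate values involved are at most $n$. By (19), $|T|\le n$ and $\|e\|\le CD\|e\|_I\le C\sqrt n\|e\|_I$, the function $\mathcal R$ is then $Cn^3$-Lipschitz on $\mathcal B$. The approximation error is therefore at most $1/n$. ∎

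**Proof of Theorem 2.** We work on the events of Lemmas 2 and 4, with $n$ large. Theorem 1 gives $\hat g=g_0$. Hence $\hat\Psi=\Psi_{\hat u}$ with $\hat u\in V_T$, where $T=\hat S\cup S_0$. By (11) and Lemmas 1 and 3, $n\|\hat u\|_I^2=O(\Lambda_0)$. Write $\Lambda^\pm=\Lambda^\pm(\hat S)$ and note that $\Lambda^+\le\Lambda(\hat S)\le2G\Lambda_0$. Define

$$\Xi=n\|\hat u-\tilde u\|_I^2,\qquad R=\big\lceil\Gamma+\Lambda^++n\|\hat u\|_I^2+n\|\tilde u\|_I^2\big\rceil.$$

Then $R=O(\Lambda_0)$, so $\kappa=D\sqrt{R/n}=o(1)$. Also $R\le C(\Gamma+\Lambda^++\Xi)$.

If $\Lambda^++\Xi\le\Gamma$, then $\kappa R\le CD\Gamma^{3/2}/\sqrt n=o(1)$ by (12). Otherwise $R\le C(\Lambda^++\Xi)$. In both cases $\kappa R\le o(1)(1+\Lambda^++\Xi)$, and (22) yields

$$|\mathcal R(\hat u)-\mathcal R(\tilde u)|\le\Xi/16+o(1)(1+\Lambda^++\Xi).$$

For the quadratic part, Lemma 4 gives

$$Q(\hat u)-Q(\tilde u)=n\langle u_T-\tilde u,\hat u-\tilde u\rangle_I-\Xi/2\le C\Lambda^+-\Xi/4.$$

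The parameter $\Psi_{\tilde u}$ belongs to $\Omega$, and its penalty is at most $\lambda g_0\Lambda_0$. Comparing it with $\hat\Psi$ in (4), we find

$$\Xi/8+(\lambda-C)\Lambda^+\le\lambda G\Lambda^-+o(1).\tag{23}$$

For $(j,t)\in S_0\setminus\hat S$ we have $\hat w_{jt}=-\hat\pi_j\beta_{0jt}$. By A3 and Lemma 4, $|\tilde w_{jt}|\le\pi_*|\beta_{0jt}|/2$ when $M$ is large. Lemma 3 and (5) therefore give

$$\Xi\ge cn\Delta\|\hat w-\tilde w\|^2\ge cM\Lambda^-.$$

For large $\lambda$ and $M/\lambda$, (23) now implies $\Xi/16+\Lambda^++\Lambda^-=o(1)$. Thus $\hat S=S_0$, which proves 1). It also shows that $\sqrt n\|\hat u-\tilde u\|_I\to^p0$.

For 2), let $e\in V_{S_0}$ be non-random with $\|e\|_I=1$. Then

$$\sqrt n\langle e,\hat u\rangle_I=n^{-1/2}Z(e)+o_p(1)\to^dN(0,1).\tag{24}$$

Lyapunov's theorem applies because (20) gives $E|\ell_e|^3\le CD=o(\sqrt n)$.

Let $J$ be the derivative at zero of the map $u\mapsto(\Psi_u)_1$ on $V_{S_0}$. It is a bijection that sends $w_j$ to $w_j/\pi_{0j}$, and $\|u\|_I^2=(Ju)^TI_1Ju$. By Lemma 3, $I_1$ is invertible. The functional $u\mapsto v^TJu$ has norm $(v^TI_1^{-1}v)^{1/2}$, so (24) proves (13) with $J\hat u$ in place of $\hat\Psi_1-\Psi_{01}$.

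If $v$ involves only $\theta_j$, this norm is at most $C\|v\|\Delta^{-1/2}$, and

$$v^T(\hat\Psi_1-\Psi_{01})=(\pi_{0j}/\hat\pi_j)\,v^TJ\hat u.$$

By (24) and Lemma 3, $\hat\pi_j-\pi_{0j}=O_p(D_1/\sqrt n)=o_p(1)$. This proves (13) for such $v$.

For general $v$, with $\theta_j$-part $v_j$,

$$\sqrt n\,v^T(\hat\Psi_1-\Psi_{01}-J\hat u)=\sqrt n\sum_j(\hat\pi_j^{-1}-\pi_{0j}^{-1})\,v_j^T\hat w_j=O_p\Big(\frac{D_1\|v\|}{\sqrt{n\Delta}}\Big).$$

By (19) the eigenvalues of $I_1$ are bounded above, so $v^TI_1^{-1}v\ge c\|v\|^2$. Finally, $D_1^2/(n\Delta)$ equals $1/(n\Delta^4)$ for equal scales and $1/(n\Delta^8)$ for free scales. It tends to zero under the stated conditions. ∎

Theorem 2 transfers to the adaptive sparse group Lasso of [4] when $\hat\Psi$ is its pilot estimator. Compute the weights from $\hat\Psi$, with infinite weights at its zeros, and take positive tuning parameters of order $o(1/\{n(1+s)\})$. A maximizer over the $\hat g$-component members of $\Omega$ is supported in $\hat S$. When $\hat S=S_0$, its log-likelihood is at least $L_n(\hat\Psi)-o(1)$, so it satisfies (4) with another sequence $\varepsilon_n\to0$. In this construction the pilot does the selecting.

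## 4. Limits of Variable and Components Selection

We now show how far the conditions above are necessary. Let all groups have size $b$, let $n\ge4$, and allow $0\le\Delta\le1$. Let $\mathcal P$ be the set of two-component, equal-scale members of $\Omega$ that satisfy A4 and $\|\theta_1-\theta_2\|\ge\Delta$. Put

$$\rho(\zeta)=\min\big\{1,\ (\zeta/n)^{1/3},\ \{\zeta/(n\Delta)\}^{1/2}\big\}.$$

**Theorem 3.** *For any design satisfying A1, the following hold.*

1) *Let $r\le K/2$ and $q\le b/2$ be positive integers with $2rq\le n$, and put $\Lambda_*=r\log(K/r)+rq\log(b/q)$. Consider the members of $\mathcal P$ in which each $\beta_j$ has at most $r$ active groups and at most $q$ non-zero entries per group. For every estimator there is such a member at which the Hausdorff error is at least $c\rho(\Lambda_*)$ with probability at least $2/5$.*

2) *If $b\ge3$, every estimator of the set of active covariates errs with probability at least $2/5$ at some member of $\mathcal P$ whose non-zero coefficients have size at least $c\rho(\log b)$ and whose active groups have norm at least one.*

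3) *If $K\ge2$, every estimator of the set of active groups errs with probability at least $2/5$ at some member of $\mathcal P$ whose non-zero coefficients have size at least $c\rho(\log K)$.*

4) *If $\Delta>0$ and $n\Delta^3$ stays bounded, no estimator of $g_0$ is uniformly consistent under A2–A4, even when $s=0$.*

**Proof.** Fix $\nu=(\nu_*+\nu^*)/2$ and let $p_m(y)=\frac12\{\phi(y-m;\nu)+\phi(y+m;\nu)\}$. Then

$$p_m(y)=\begin{cases}(\nu/2)\exp(-\nu|y|)\cosh(\nu m),&|y|\ge|m|,\\(\nu/2)\exp(-\nu|m|)\cosh(\nu y),&|y|<|m|.\end{cases}$$

Hence $|\partial_m\log p_m|\le\nu$ and $(\partial_m\log p_m)^2\le\nu^2(\nu|m|+1\{|y|<|m|\})$.

It follows that $\ell=\log(p_{m+\delta}/p_m)$ satisfies $|\ell|\le\nu|\delta|$ and $\int\ell^2p_m\le C\delta^2(|m|+|\delta|)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(p_{m+\delta},p_m)\le C\exp(2\nu|\delta|)\,\delta^2(|m|+|\delta|).\tag{25}$$

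For $\beta^*,v\in\mathbb R^p$ of norm at most one, let $P_v$ be the law of the sample under equal proportions and

$$\theta_1=(\Delta/2,\ \beta^*+v),\qquad\theta_2=(-\Delta/2,\ \beta^*-v).$$

By (25) and A1, $\mathrm{KL}(P_v,P_0)\le Cn\|v\|^2(\Delta+\|v\|)$. If $\|v\|=\epsilon\rho(\zeta)$ with $\epsilon\le1$, this is at most $C\epsilon^2\zeta$.

We use the following case of [22, Theorem 2.5]. Suppose that $P_0,\dots,P_N$, with $N\ge2$, have parameters at mutual distance at least $2\omega$, and that $\mathrm{KL}(P_i,P_0)\le(\log N)/100$ for all $i$. Then every estimator has error at least $\omega$, with probability at least $2/5$, under one of these laws.

For 1), take $\beta^*=0$ and form $m$ disjoint blocks of $k$ covariates in one of two ways. In the first, $m=r$ and $k=\lfloor K/r\rfloor$, and all covariates come from different groups. In the second, $m=rq$ and $k=\lfloor b/q\rfloor$, with $q$ blocks in each of $r$ fixed groups. For at least one choice, $m\log k\ge\Lambda_*/4$.

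By the Gilbert–Varshamov bound, there are $N\ge2$ words in $\{1,\dots,k\}^m$ at mutual Hamming distance at least $m/4$, with $\log N\ge cm\log k$. Each word selects one covariate per block. Let $v$ equal $\epsilon\rho(\Lambda_*)/\sqrt m$ on these covariates and zero elsewhere. The entries are non-negative, so the Hausdorff distance between two of the models is $\|v-v'\|\ge\epsilon\rho(\Lambda_*)/\sqrt2$. The same holds when $v'=0$. A small constant $\epsilon$ gives 1).

For 2), let $\beta^*$ be a coordinate vector in the first group. Let $v$ range over zero and $\epsilon\rho(\log b)$ times the other $b-1$ coordinate vectors of that group. For 3), take $\beta^*=0$. Let $v$ range over zero and $\epsilon\rho(\log K)$ times one coordinate vector from each group. In both cases the sets to be estimated are distinct, and we apply the cited bound with the discrete distance.

For 4), take all slopes zero and compare the one-component density $p_0$ with $p_{\Delta/2}$. By (25), the divergence between the sample laws is at most $Cn\Delta^3$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ [22, Lemma 2.6], which stays away from zero. ∎

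Part 4), with $\Delta=n^{-1/3}$ and fixed $p$, shows that no $\gamma<3$ is possible in Theorem 2. When $n\Delta^3\ge\log p$, parts 2) and 3) show that A3 is necessary in the minimax sense, up to constants and the replacement of $\log(nb)$ by $\log b$.

On the class in part 1), $\Lambda_0\le C(\Lambda_*+rq\log n)$. So the minimax Hausdorff rate is $\rho(\Lambda_*)$ whenever $\Lambda_*\gtrsim rq\log n$, for example when $b/q$ is at least a fixed positive power of $n$. By Theorem 1, it is attained by $\hat\Psi$ for small $\Delta$ and by its cell centers for larger $\Delta$.

## 5. Conclusion

Under A1–A4, the oracle property for sparse group selection in Laplace mixture regression extends to a global maximizer, an unknown bounded order, growing dimension and merging components. With equal scales the separation exponent is 3, and it cannot be lowered. With free scales this exponent is attained for estimation, and for exact selection under bounded sparsity.

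Three limitations remain. We do not know the best exponent for asymptotic normality with free scales, and we do not claim that 14 is optimal. We have not shown that the cubic dependence on $s$ in (12) is necessary. Finally, we give no polynomial-time algorithm for maximizing (3).
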